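# A Schoenberg Theorem for Radial Kernels on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which functions of the path distance are positive definite kernels on a tree. For two leaves the answer is Bochner's theorem, and for an unrestricted number of leaves only mixtures of Laplace kernels remain. For trees with at most $m\ge3$ leaves, no necessary and sufficient condition was known, to our knowledge. We give one for every $m$. A profile is valid exactly when it is a Laplace mixture plus a Fourier integral whose measure is dominated by $1/(m-1)$ times the profile's own spectral measure. The main step is a matrix inequality showing that the star is the worst tree for all profiles at once. We then parametrize all valid spectral densities, treat unweighted trees, and prove a universality result. As applications, we find the exact parameter ranges of the Matérn, powered exponential and Cauchy kernels, and the asymptotically exact range of the compactly supported Askey kernel.

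## 1. Introduction

Tree metrics describe data in many fields. Labels are arranged in taxonomies, species in phylogenies, and environmental measurements along river networks (Ver Hoef et al., 2006). Trees also serve as tractable substitutes for more complicated ground metrics (Le et al., 2019).

Support vector machines, Gaussian processes and the maximum mean discrepancy (MMD) all need a positive definite kernel on such data. The simplest choice is a *radial* kernel $f(d(x,y))$, which costs one distance query per entry. On Euclidean spaces and spheres, the valid profiles $f$ are described by the theorems of Schoenberg (1938; 1942).

In this work, we consider the corresponding problem on trees. Anderes et al. (2020) obtained valid profiles for trees with $m$ leaves by embedding them in $\ell_1^{\lceil m/2\rceil}$, and derived some necessary inequalities from stars. These conditions do not match. A tree with finitely many leaves has no transitive symmetry group, so the usual route through spherical functions is unavailable. We use Hardy spaces instead, and show that $f$ is valid on all trees with at most $m$ leaves if and only if

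$$
f(t)=\int_{[0,\infty)}e^{-st}\rho(\mathrm ds)+\frac1{m-1}\int_{\mathbb R}e^{i\xi t}\,b(\xi)\,\sigma(\mathrm d\xi),\qquad t\ge0. \tag{1}
$$

Here $\rho\ge0$, $|b|\le1$, and $\sigma\ge0$ is the spectral measure of $f(|t|)$.

**Contribution.**

- We prove that every profile valid on the star with $m$ rays is valid on every tree with at most $m$ leaves.
- We characterize these profiles by (1) and by an explicit formula for their spectral densities. We also solve the problem for the hop distance on unweighted trees.
- We derive sharp parameter ranges for standard kernels, all larger than those given by the $\ell_1$ embedding, and we prove that nonconstant valid kernels are universal on trees with fewer than $m$ leaves.

**Organization.** Notation is fixed in §2. The characterization is stated in §3 and its consequences in §4. Earlier work is discussed in §5, standard kernels are treated in §6, and §7 concludes. Appendix A contains the proofs, and Appendix B states the classical results they use.

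## 2. Preliminaries

This section sets up trees, kernels and a class of test functions.

**Tree.** A tree $\mathbb T$ has finitely many nodes and at least one edge. Each edge is an interval of positive length, and its points belong to $\mathbb T$. We write $d$ for the path distance, $[x,y]$ for the path from $x$ to $y$, and $\lambda$ for the length measure. Let $V_1$ be the set of leaves and $V_3$ the set of nodes of degree at least $3$, and put $D_v:=\deg v-2$. If $\mathbb T$ has $n$ leaves, then $\sum_{v\in V_3}D_v=n-2$. The *star* $\mathbb S_m$ consists of $m$ half-lines glued at their origins.

**Measures and functions on a tree.** Given a root $z_0\in\mathbb T$, let $\Lambda(u):=\{y:u\in[z_0,y]\}$. For a Lipschitz function $g$, let $g'$ be its derivative in the direction away from $z_0$. Writing $g(y)=g(z_0)+\int_{[z_0,y]}g'\,\mathrm d\lambda$ and applying Fubini's theorem gives, for every finite signed measure $\mu$,

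$$
\int g\,\mathrm d\mu=g(z_0)\,\mu(\mathbb T)+\int g'(u)\,\mu(\Lambda(u))\,\lambda(\mathrm du). \tag{2}
$$

This is the identity behind the closed forms of Sobolev transport and the regularized Sobolev IPM (Le et al., 2022; 2025).

**Radial kernels.** For a continuous $f:[0,\infty)\to\mathbb R$ and a finite real signed measure $\mu$, let

$$
Q_f(\mu):=\iint f(d(x,y))\,\mu(\mathrm dx)\,\mu(\mathrm dy).
$$

The kernel $f(d)$ is *positive definite* if $Q_f(\mu)\ge0$ for all finitely supported $\mu$. We denote by $\Phi_m$ the set of continuous $f$ for which this holds on every tree with at most $m$ leaves. The set $\Phi_m$ is invariant under changes of bandwidth $f\mapsto f(\cdot/h)$.

We say that $f$ has *spectral measure* $\sigma$ if $f(|t|)=\int e^{i\xi t}\sigma(\mathrm d\xi)$ for a finite, nonnegative, symmetric measure $\sigma$. By Bochner's theorem, such a measure exists exactly when $f\in\Phi_2$. From now on,

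$$
m\ge3,\qquad \varepsilon:=\frac1{m-1},\qquad\theta:=\arcsin\varepsilon .
$$

**Test functions.** Let $\mathbb H$ be the closed upper half-plane and $\Omega$ the open first quadrant. Let $\mathcal A$ be the real algebra of bounded continuous functions $Y$ on $\mathbb H$ that are holomorphic in the interior and satisfy $Y(-\bar\zeta)=\overline{Y(\zeta)}$. Put

$$
\mathcal A_+:=\{Y\in\mathcal A:\ Y(is)\ge0\text{ for all }s\ge0\}.
$$

The map $\chi(\zeta):=(1+i\zeta)/(1-i\zeta)$ belongs to $\mathcal A$. It sends $\mathbb H$ onto the closed unit disc minus $\{-1\}$, and $i[0,\infty)$ onto $(-1,1]$.

## 3. Radial Kernels on Trees with $m$ Leaves

We first bound the energy of the cosine kernel on any tree from below by means of a single function in $\mathcal A_+$. We then use this bound to describe $\Phi_m$.

### 3.1. A Comparison Inequality

For $\zeta\in\mathbb H$, write $E(x,y):=e^{i\zeta d(x,y)}$.

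**Lemma 3.1 (Node expansion).** *For all $x,y\in\mathbb T$ and $\zeta\in\mathbb H$,*

$$
E(x,y)+\overline{E(x,y)}=\sum_{v}(2-\deg v)\,\overline{E(v,x)}E(v,y)+2\operatorname{Im}\zeta\int_{\mathbb T\setminus[x,y]}\overline{E(u,x)}E(u,y)\,\lambda(\mathrm du), \tag{3}
$$

*where the sum runs over the nodes.*

See Appendix §A.1 for the proof.

Fix a finite real signed measure $\mu$ on $\mathbb T$ and let $U_v(\zeta):=\int E(v,y)\,\mu(\mathrm dy)$. Define

$$
A:=(U_l)_{l\in V_1},\qquad \varphi:=\big(\sqrt{D_v}\,U_v\big)_{v\in V_3},\qquad K:=I+\big(\sqrt{D_vD_{v'}}\,E(v,v')\big)_{v,v'\in V_3}.
$$

For real $\xi$, integrating (3) in both variables gives

$$
Z(\xi):=\iint\cos(\xi d(x,y))\,\mu(\mathrm dx)\,\mu(\mathrm dy)=\tfrac12\big(|A(\xi)|^2-|\varphi(\xi)|^2\big). \tag{4}
$$

If $f$ has spectral measure $\sigma$, then $Q_f(\mu)=\int Z\,\mathrm d\sigma$. Thus leaves contribute positively to the energy and branch nodes negatively. The following theorem controls the negative part.

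**Theorem 3.2 (Comparison).** *Let $\mathbb T$ have $n\le m$ leaves. Then $K(\zeta)$ is invertible for all $\zeta\in\mathbb H$, the function $Y:=\varphi^{\top}K^{-1}\varphi$ belongs to $\mathcal A_+$, and on the real line*

$$
Z\ \ge\ \frac{\operatorname{Re}Y+\varepsilon|Y|}{1-\varepsilon^2}+\Delta\,|\varphi|^2,\qquad \Delta:=\frac{m-n}{mn(n-1)}. \tag{5}
$$

*Here $\top$ is the transpose without conjugation, and $Y=0$ if $V_3$ is empty.*

See Appendix §A.2 for the proof.

### 3.2. Characterization

**Theorem 3.3 (Representation).** *For a continuous $f:[0,\infty)\to\mathbb R$, the following are equivalent.*

- **(a)** *$f\in\Phi_m$.*
- **(b)** *$f(d)$ is positive definite on $\mathbb S_m$.*
- **(c)** *$f$ has a spectral measure $\sigma$, and (1) holds for a finite measure $\rho\ge0$ and a Borel function $b$ with $|b|\le1$ and $b(-\xi)=\overline{b(\xi)}$.*
- **(d)** *$f$ has a spectral measure $\sigma$, and $\int(\operatorname{Re}Y+\varepsilon|Y|)\,\mathrm d\sigma\ge0$ for every $Y\in\mathcal A_+$.*

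See Appendix §A.3 for the proof.

By (d), a single test function can show that a profile is invalid. The next result gives a matching certificate of validity, and lists all valid profiles in terms of free parameters.

**Theorem 3.4 (Spectral densities).** *Let $f$ have spectral measure $\sigma$. Then $f\in\Phi_m$ if and only if $\sigma=c\,\delta_0+w(\xi)\,\mathrm d\xi$ with $c\ge0$, where $w$ satisfies the following equivalent conditions.*

- **(e)** *There is a holomorphic function $k$ on $\Omega$ with $\operatorname{Re}(\zeta k(\zeta))\ge0$ whose nontangential boundary values satisfy $|w-k|\le\varepsilon w$ a.e. on $(0,\infty)$.*
- **(f)** *Either $w=0$ a.e., or for a.e. $\xi>0$,*

$$
\log w(\xi)=c_0+u(\xi)+\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\Big(\frac1{t-\xi^2}-\frac t{1+t^2}\Big)\beta(t)\,\mathrm dt, \tag{6}
$$

*where $c_0\in\mathbb R$ and $u,\beta$ are real measurable functions with*

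$$
-\pi\le\beta\le0\ \text{ on }(-\infty,0),\qquad|\beta|\le\theta\ \text{ on }(0,\infty),\qquad \cosh u(\xi)\le\frac{\cos\beta(\xi^2)}{\cos\theta}.
$$

See Appendix §A.4 for the proof.

In particular, every even integrable $w$ of the form (6) defines a valid kernel, and every nonconstant valid profile has $w>0$ a.e.

Taxonomies usually carry the hop distance, in which case $f$ is only defined on the integers.

**Theorem 3.5 (Unweighted trees).** *For $f:\{0,1,2,\dots\}\to\mathbb R$, the following are equivalent.*

- **(a)** *$f(d)$ is positive definite on the nodes of every tree with unit edge lengths and at most $m$ leaves.*
- **(b)** *$f(d)$ is positive definite on the integer points of $\mathbb S_m$.*
- **(c)** *There are a finite conjugation-invariant measure $\sigma\ge0$ on the unit circle, a finite measure $\rho\ge0$ on $[-1,1]$, and a Borel function $b$ with $|b|\le1$, such that for all $j\ge0$,*

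$$
f(j)=\int z^j\,\sigma(\mathrm dz)=\int r^j\rho(\mathrm dr)+\varepsilon\int z^j\,b(z)\,\sigma(\mathrm dz).
$$

See Appendix §A.5 for the proof.

**Remark 3.6 (A fixed tree).** The class $\Phi_m$ requires validity on all trees with at most $m$ leaves, and a particular tree may admit more profiles. For a fixed star with $m$ edges of any lengths, rescaling and Theorem 3.3 show that $f$ is valid at all bandwidths if and only if $f\in\Phi_m$.

## 4. Properties of Radial Kernels on Trees

**Connection to Laplace mixtures.** A *Laplace mixture* is a function $\int e^{-st}\rho(\mathrm ds)$ with $\rho\ge0$ finite on $[0,\infty)$. We determine how fast $\Phi_m$ shrinks to this class.

**Proposition 4.1 (Distance to Laplace mixtures).** *Every $f\in\Phi_m$ with $f(0)=1$ is within uniform distance $1/(m-1)$ of a Laplace mixture. Some such $f$ is at distance at least $c/m$ from all Laplace mixtures, where $c>0$ is an absolute constant.*

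See Appendix §A.6 for the proof.

**Connection to MMD on the line.** For a leaf $l$, let $\mu_l$ be the image of $\mu$ under $d(l,\cdot)$, a measure on the real line. When $\mu$ is a difference of two probability measures, $Q_f(\mu)$ is their squared MMD.

**Proposition 4.2 (Equivalence and universality).** *Let $f\in\Phi_m$, let $\mathbb T$ have $n<m$ leaves, and let $\Delta$ be as in (5). For every finite real signed measure $\mu$,*

$$
\frac{\Delta}{1+2\Delta}\sum_{l\in V_1}Q_f(\mu_l)\ \le\ Q_f(\mu)\ \le\ \frac12\sum_{l\in V_1}Q_f(\mu_l).
$$

*If $f$ is not constant, then $Q_f(\mu)>0$ for all $\mu\ne0$. Hence $f(d)$ is universal on $\mathbb T$ and its MMD is a metric.*

See Appendix §A.7 for the proof.

## 5. Related Works

Anderes et al. (2020) is the closest work. They show that completely monotone profiles are valid on all trees. For $m$ leaves, they combine the embedding in $\ell_1^{\lceil m/2\rceil}$ with the description of $\ell_1$-radial kernels by Cambanis et al. (1983) and Gneiting (1998). Tang and Zimmerman (2024) develop space-time models along these lines. The examples in §6 show that the embedding misses valid profiles for every $m\ge3$.

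Other works avoid radial functions of the path distance. Borovitskiy et al. (2021) and Bolin et al. (2024) build kernels from a Laplacian, while Alegría (2026) and Bolin and Simas (2026) use other metrics. Radial kernels on homogeneous trees are described by spherical functions (see Haagerup and Knudby, 2015), a method that relies on the symmetry group.

Doust and Weston (2008) show that on the nodes of a finite tree, $d^\alpha$ is negative definite for some $\alpha>1$. Their bound depends on the number of nodes and on the edge lengths. Proposition 6.1 gives the best exponent that depends only on the number of leaves.

Our analysis of the star adapts the factorization and duality argument of Nehari (1957) and Helson and Szegő (1960). Conditions (e) and (f) are one-sided analogues of the sharp forms of the Helson–Szegő theorem due to Cotlar and Sadosky (1979) and Arocena (1981). The matrix $K$ is of the kind found in Krein's resolvent formula on quantum graphs (Berkolaiko and Kuchment, 2013). We know of no earlier form of Theorem 3.2 or of the reduction from trees to the star.

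## 6. Examples

We now apply the characterization to the kernel families in common use. Let

$$
\alpha_m:=1+\frac2\pi\arcsin\frac1{m-1}.
$$

**Matérn, powered exponential and Cauchy kernels.** The Matérn profile of smoothness $\alpha/2$ is the one with spectral density $(1+\xi^2)^{-(1+\alpha)/2}$.

**Proposition 6.1 (Exact ranges).** *Let $\alpha,\tau>0$. Each of the following holds if and only if $\alpha\le\alpha_m$:*

1. *the Matérn profile of smoothness $\alpha/2$ is in $\Phi_m$;*
2. *$d^\alpha$ is negative definite on every tree with at most $m$ leaves;*
3. *$\exp(-t^\alpha)\in\Phi_m$;*
4. *$(1+t^\alpha)^{-\tau}\in\Phi_m$.*

See Appendix §A.8 for the proof.

The results of Anderes et al. (2020) give the range $\alpha\le1$. Some values of the threshold are listed below.

| $m$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\alpha_m$ | 4/3 | 1.216 | 1.161 | 1.071 | 1.006 |

**Compactly supported kernels.** The Askey profile $(1-t)_+^a$ yields sparse Gram matrices. The $\ell_1$ embedding certifies it when $a\ge2\lceil m/2\rceil-1$, that is, for about $a$ leaves. The true number is asymptotically four times larger.

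**Proposition 6.2 (Askey kernel).** *As $a\to\infty$, the largest $m$ with $(1-t)_+^a\in\Phi_m$ is $(4+o(1))\,a$.*

See Appendix §A.9 for the proof.

## 7. Conclusion

We have characterized the radial kernels that are positive definite on all trees with at most $m$ leaves, for both weighted and unweighted trees. The star is the only obstruction, and the constant $1/(m-1)$ interpolates between Bochner's theorem and Laplace mixtures. Our results do not describe the valid profiles of an arbitrary single tree, nor do they cover graphs with cycles. Both are natural next questions.

## References

- Alegría, A. (2026). Repairing covariance functions on metric trees through a Hausdorff-type distance. arXiv:2610.16193.
- Anderes, E., Møller, J., Rasmussen, J. G. (2020). Isotropic covariance functions on graphs and their edges. *Ann. Statist.* 48.
- Arocena, R. (1981). A refinement of the Helson–Szegő theorem and the determination of the extremal measures. *Studia Math.* 71.
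- Berg, C., Christensen, J. P. R., Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.
- Berkolaiko, G., Kuchment, P. (2013). *Introduction to Quantum Graphs*. AMS.
- Bolin, D., Simas, A. B. (2026). Whittle–Matérn metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.
- Bolin, D., Simas, A. B., Wallin, J. (2024). Gaussian Whittle–Matérn fields on metric graphs. *Bernoulli* 30.
- Borovitskiy, V., et al. (2021). Matérn Gaussian processes on graphs. *AISTATS*.
- Cambanis, S., Keener, R., Simons, G. (1983). On α-symmetric multivariate distributions. *J. Multivariate Anal.* 13.
- Cotlar, M., Sadosky, C. (1979). On the Helson–Szegő theorem and a related class of modified Toeplitz kernels. *Proc. Sympos. Pure Math.* 35.
- Doust, I., Weston, A. (2008). Enhanced negative type for finite metric trees. *J. Funct. Anal.* 254.
- Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.
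- Gneiting, T. (1998). On α-symmetric multivariate characteristic functions. *J. Multivariate Anal.* 64.
- Haagerup, U., Knudby, S. (2015). A Lévy–Khinchin formula for free groups. *Proc. Amer. Math. Soc.* 143.
- Helson, H., Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* 51.
- Horn, R. A., Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.
- Le, T., Yamada, M., Fukumizu, K., Cuturi, M. (2019). Tree-sliced variants of Wasserstein distances. *NeurIPS*.
- Le, T., Nguyen, T., Phung, D., Nguyen, V. A. (2022). Sobolev transport: a scalable metric for probability measures with graph metrics. *AISTATS*.
- Le, T., Nguyen, T., Hino, H., Fukumizu, K. (2025). Scalable Sobolev IPM for probability measures on a graph. *ICML*.
- Nehari, Z. (1957). On bounded bilinear forms. *Ann. of Math.* 65.
- Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.
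- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* 9.
- Sriperumbudur, B. K., Fukumizu, K., Lanckriet, G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *JMLR* 12.
- Tang, J., Zimmerman, D. (2024). Space-time covariance models on networks. *Electron. J. Stat.* 18.
- Ver Hoef, J. M., Peterson, E., Theobald, D. (2006). Spatial statistical models that use flow and stream distance. *Environ. Ecol. Stat.* 13.

---

# Supplement

The labels (R1)–(R7) refer to the classical results in Appendix B. We write $M^*$ for the conjugate transpose of a matrix $M$. *Bounded convergence* means pointwise convergence of a uniformly bounded sequence. The constant $C$ may change from line to line.

## A. Proofs

### A.1. Proof for Lemma 3.1

Let $\kappa:=\sum_v(2-\deg v)\delta_v$. A tree with $N$ nodes has degree sum $2N-2$, so $\kappa(\mathbb T)=2$. If $u$ is interior to an edge, a component of $\mathbb T\setminus\{u\}$ containing $N'$ nodes has degree sum $2N'-1$. Its $\kappa$-mass is therefore $1$.

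Take $z_0=x$ and $g(u):=\overline{E(u,x)}E(u,y)$. Then $\kappa(\Lambda(u))=1$ for $\lambda$-a.e. $u$, and (2) gives

$$
\sum_v(2-\deg v)\,g(v)=2g(x)+\int_{\mathbb T}g'\,\mathrm d\lambda .
$$

The integral over $[x,y]$ equals $g(y)-g(x)$. Off $[x,y]$, both $d(u,x)$ and $d(u,y)$ grow at unit rate as $u$ moves away from $x$, so $g'=(i\zeta-i\bar\zeta)g=-2(\operatorname{Im}\zeta)\,g$. Since $g(x)=E(x,y)$ and $g(y)=\overline{E(x,y)}$, we obtain (3). ∎

### A.2. Proof for Theorem 3.2

If $V_3$ is empty, the claim follows from (4). Otherwise, put $M:=K-I$ and $P:=\big(E(l,v)\sqrt{D_v}\big)_{l\in V_1,\,v\in V_3}$. The matrices $M$ and $K$ are complex symmetric.

**Step 1: $Y\in\mathcal A_+$.** Apply (3) with $x,y\in V_3$ and multiply by $\sqrt{D_xD_y}$. This gives

$$
M+M^*=P^*P-M^*M+\Gamma,
$$

where $\Gamma$ comes from the integral term and vanishes for real $\zeta$.

For $u$ interior to an edge, we have $u\notin[x,y]$ exactly when $x$ and $y$ lie in the same component of $\mathbb T\setminus\{u\}$. So for each such $u$, the integrand is a sum of two positive semidefinite matrices of rank at most one. Hence $\Gamma\succeq0$, and

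$$
K^*K=I+P^*P+\Gamma\succeq I\qquad\text{on }\mathbb H. \tag{7}
$$

Thus $\|K^{-1}\|\le1$ on $\mathbb H$. The entries of $K$ and $\varphi$ are entire and belong to $\mathcal A$, so $Y\in\mathcal A$.

For $s\ge0$, the matrix $K(is)$ is real, symmetric and invertible. It is continuous in $s$ and tends to $I+\operatorname{diag}(D_v)$ as $s\to\infty$. It is therefore positive definite for all $s\ge0$. Since $\varphi(is)$ is real, $Y(is)\ge0$.

**Step 2: a linear relation.** Fix a real $\zeta=\xi$. Apply (3) with $x\in V_3$, integrate $y$ against the real measure $\mu$, and multiply by $\sqrt{D_x}$. We get $\varphi+\bar\varphi=P^*A-M^*\varphi$, that is,

$$
P^*A=\bar\varphi+K^*\varphi. \tag{8}
$$

**Step 3: diagonalization.** By (R1), $K=W\Sigma W^\top$, where $W$ is unitary and $\Sigma=\operatorname{diag}(r_j)$ holds the singular values of $K$. The Frobenius norm of $M$ is $\sum_{v\in V_3}D_v=n-2$. Together with (7), this gives

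$$
1\le r_j\le n-1\le1/\varepsilon. \tag{9}
$$

Write $\varphi=W\psi$ with $\psi_j=x_j+iy_j$, and let $R:=P\overline W$. Since $K^*=\overline W\Sigma W^*$ and $\Gamma=0$, relations (7) and (8) become

$$
R^*R=\Sigma^2-I,\qquad (R^*A)_j=\bar\psi_j+r_j\psi_j=(r_j+1)x_j+i(r_j-1)y_j .
$$

So the columns of $R$ are orthogonal, with squared norms $r_j^2-1$. If $r_j=1$, the $j$-th column vanishes and hence $x_j=0$. In that case we read $x_j^2/(r_j-1)$ as $0$. Bessel's inequality gives

$$
|A|^2\ge\sum_j\Big(\frac{r_j+1}{r_j-1}\,x_j^2+\frac{r_j-1}{r_j+1}\,y_j^2\Big).
$$

Since $|\varphi|^2=\sum_j(x_j^2+y_j^2)$, identity (4) yields

$$
Z\ge\sum_j\Big(\frac{x_j^2}{r_j-1}-\frac{y_j^2}{r_j+1}\Big). \tag{10}
$$

**Step 4: comparison.** In the same coordinates, $Y=\sum_j\psi_j^2/r_j$. By the triangle inequality,

$$
\frac{\operatorname{Re}Y+\varepsilon|Y|}{1-\varepsilon^2}\le\sum_j\Big(\frac{x_j^2}{r_j(1-\varepsilon)}-\frac{y_j^2}{r_j(1+\varepsilon)}\Big). \tag{11}
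$$

The right side of (10) minus the right side of (11) equals

$$
\sum_j\frac{1-\varepsilon r_j}{r_j}\Big(\frac{x_j^2}{(r_j-1)(1-\varepsilon)}+\frac{y_j^2}{(r_j+1)(1+\varepsilon)}\Big)\ \ge\ \sum_j\frac{(1-\varepsilon r_j)\,|\psi_j|^2}{r_j(r_j+1)(1+\varepsilon)},
$$

where we used (9). The last coefficient decreases in $r_j$ on $[1,n-1]$ and equals $\Delta$ at $r_j=n-1$. This proves (5). ∎

### A.3. Proof for Theorem 3.3

We need two lemmas. Let $\mathcal E$ be the real linear span of the functions $e^{it\zeta}$, $t\ge0$.

**Lemma A.1.** *A subset of $\mathcal A$ that contains $\mathcal E$ and is closed in $\mathcal A$ under bounded convergence on $\mathbb H$ is all of $\mathcal A$.*

*Proof.* Let $F\in\mathcal A$. The functions $F_\delta(\zeta):=F(\zeta+i\delta)/(1-i\delta\zeta)$ lie in $\mathcal A$ and converge boundedly to $F$ as $\delta\downarrow0$.

Each $F_\delta$ lies in $H^2$, and $F_\delta'\in L^2(\mathbb R)$ by Cauchy's estimate. By (R2), $F_\delta(\zeta)=\int_0^\infty e^{it\zeta}g(t)\,\mathrm dt$ with $(1+t)g\in L^2$. Hence $g\in L^1$, and $g$ is real by the symmetry of $F_\delta$.

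Finally, $F_\delta$ is the bounded limit, as $N\to\infty$, of $\sum_{0\le j<N^2}e^{ij\zeta/N}\int_{j/N}^{(j+1)/N}g\in\mathcal E$. ∎

**Lemma A.2.** *Let $\sigma\ge0$ be a finite conjugation-invariant measure on the unit circle. Suppose that*

$$
\int\big(\operatorname{Re}(F^2)+\varepsilon|F|^2\big)\,\mathrm d\sigma\ge0 \tag{12}
$$

*for every real polynomial $F$. Then there are a finite measure $\rho\ge0$ on $[-1,1]$ and a Borel function $b$ with $|b|\le1$ and $b(\bar z)=\overline{b(z)}$, such that for every real polynomial $p$,*

$$
\int p\,\mathrm d\sigma=\int p\,\mathrm d\rho+\varepsilon\int p\,b\,\mathrm d\sigma. \tag{13}
$$

*Proof.* By uniform approximation, (12) holds for every $F$ that has real Taylor coefficients and is holomorphic near the closed disc.

Let $p$ be a real polynomial, let $c>\max_{[-1,1]}p_+$, and put $Y:=c-p$. A nonconstant $p$ is real at only finitely many points of the circle. After excluding finitely many $c$, we may thus assume that $Y$ has no zero on the circle.

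Since $Y>0$ on $[-1,1]$, its zeros in the disc form nonreal conjugate pairs. Let $\Theta$ be the finite Blaschke product of those with positive imaginary part, and let $\Theta^\#(z):=\overline{\Theta(\bar z)}$. The function $Y/(\Theta\Theta^\#)$ is holomorphic and zero-free near the closed disc, and positive on $[-1,1]$. So it has a square root $O$ with real Taylor coefficients. The functions

$$
F_1:=\frac{(\Theta+\Theta^\#)\,O}{2},\qquad F_2:=\frac{(\Theta-\Theta^\#)\,O}{2i}
$$

have real Taylor coefficients. They satisfy $F_1^2+F_2^2=Y$, and $|F_1|^2+|F_2|^2=|O|^2=|Y|$ on the circle. Adding (12) for $F_1$ and $F_2$ gives $\int(\operatorname{Re}Y+\varepsilon|Y|)\,\mathrm d\sigma\ge0$.

The number $\int p\,\mathrm d\sigma$ is real, and $|Y|\le c+|p|$. Letting $c$ decrease to $\max_{[-1,1]}p_+$, we obtain

$$
\int p\,\mathrm d\sigma\le(1+\varepsilon)\|\sigma\|\max_{[-1,1]}p_++\varepsilon\int|p|\,\mathrm d\sigma .
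$$

Embed the real polynomials in the real vector space $C([-1,1];\mathbb R)\times L^1(\sigma;\mathbb C)$ by $p\mapsto(p,p)$. By the Hahn–Banach theorem, $p\mapsto\int p\,\mathrm d\sigma$ extends to a linear functional satisfying

$$
\ell_1(g)+\ell_2(h)\le(1+\varepsilon)\|\sigma\|\max g_++\varepsilon\|h\|_{L^1(\sigma)} .
$$

We have $\ell_1(g)\le0$ whenever $g\le0$, so $\ell_1$ is integration against a finite measure $\rho\ge0$. Also $|\ell_2(h)|\le\varepsilon\|h\|_{L^1(\sigma)}$, so $\ell_2(h)=\varepsilon\operatorname{Re}\int hb\,\mathrm d\sigma$ with $|b|\le1$. Replacing $b(z)$ by $\frac12\big(b(z)+\overline{b(\bar z)}\big)$ gives (13). ∎

We now prove the theorem.

**(a) ⇒ (b).** Every finite subset of $\mathbb S_m$ lies in a tree with $m$ leaves.

**(b) ⇒ (c).** Two rays form a line, so $f$ has a spectral measure $\sigma$. Let $F=\sum_jc_je^{it_j\zeta}\in\mathcal E$, and place a copy of $\sum_jc_j\delta_{t_j}$ on each ray. The energy of the resulting measure is

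$$
m\sum_{j,j'}c_jc_{j'}f(|t_j-t_{j'}|)+m(m-1)\sum_{j,j'}c_jc_{j'}f(t_j+t_{j'})=m(m-1)\int\big(\operatorname{Re}(F^2)+\varepsilon|F|^2\big)\,\mathrm d\sigma .
$$

So the last integral is nonnegative for $F\in\mathcal E$, and by Lemma A.1 for all $F\in\mathcal A$. Taking $F=p\circ\chi$ shows that the image $\tilde\sigma$ of $\sigma$ under $\chi$ satisfies (12). Let $\tilde\rho$ and $\tilde b$ be given by Lemma A.2.

The polynomials $((1-z)/2)^N$ converge boundedly on the closed disc to the indicator of $\{-1\}$. Since $\tilde\sigma(\{-1\})=0$, (13) gives $\tilde\rho(\{-1\})=0$.

For $t\ge0$, let $G_t(z):=\exp\big(-t\frac{1-z}{1+z}\big)$, so that $G_t(\chi(\zeta))=e^{it\zeta}$. Identity (13) holds for $G_t(rz)$ with $r<1$ by uniform approximation. It then holds for $G_t$, by bounded convergence away from $-1$. Pulling $\tilde\rho$ and $\tilde b$ back by $\chi$ gives (1).

**(c) ⇒ (d).** By (1), the identity

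$$
\int Y\,\mathrm d\sigma=\int Y(is)\,\rho(\mathrm ds)+\varepsilon\int Yb\,\mathrm d\sigma
$$

holds on $\mathcal E$. By Lemma A.1 it holds on $\mathcal A$. For $Y\in\mathcal A_+$, taking real parts gives $\int\operatorname{Re}Y\,\mathrm d\sigma\ge-\varepsilon\int|Y|\,\mathrm d\sigma$.

**(d) ⇒ (a).** Integrating (5) against $\sigma$ gives, on any tree with $n\le m$ leaves,

$$
Q_f(\mu)\ge\Delta\int|\varphi|^2\,\mathrm d\sigma\ge0. \tag{14}
$$

∎

### A.4. Proof for Theorem 3.4

**Necessity of (e).** Let $f\in\Phi_m$, and take $\rho$ and $b$ from (1). The Fourier transform of the measure

$$
(1-\varepsilon b)\,\sigma-\rho(\{0\})\,\delta_0-\Big(\int_{(0,\infty)}\frac{s\,\rho(\mathrm ds)}{\pi(s^2+\xi^2)}\Big)\mathrm d\xi
$$

vanishes for $t\ge0$. By (R3), this measure is absolutely continuous. Since $|1-\varepsilon b|\ge1-\varepsilon>0$, we get $\sigma=c\,\delta_0+w\,\mathrm d\xi$.

Let $\nu$ be the measure $(1-\varepsilon b)\sigma$ on $\mathbb R$ minus the image of $\rho$ under $s\mapsto is$. Then $\int e^{it\eta}\nu(\mathrm d\eta)=0$ for $t\ge0$. In particular, $\nu$ has total mass zero. For $\operatorname{Im}z<0$ we have $(\eta-z)^{-1}=-i\int_0^\infty e^{it(\eta-z)}\,\mathrm dt$, and hence

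$$
\int\frac{\nu(\mathrm d\eta)}{\eta-z}=0. \tag{15}
$$

For $\zeta\in\Omega$, define $k(\zeta):=\frac1{2\pi i}\int\frac{\nu(\mathrm d\eta)}{\eta-\zeta}$.

Subtract (15) with $z=\bar\zeta$ from the integral defining $k$. This writes $k$ as the Poisson integral of $(1-\varepsilon b)\sigma$, plus a contribution from the imaginary axis that tends to zero as $\zeta\to\xi>0$. By (R3), $k=(1-\varepsilon b)w$ a.e. on $(0,\infty)$. Thus $|w-k|\le\varepsilon w$.

Next, integrate the identity $\frac{\eta^2}{\eta^2-\zeta^2}=1+\frac\zeta2\big(\frac1{\eta-\zeta}-\frac1{\eta+\zeta}\big)$ against $\nu$, and use (15) with $z=-\zeta$. This gives

$$
\pi i\,\zeta k(\zeta)=\int\frac{\eta^2}{\eta^2-\zeta^2}\,\nu(\mathrm d\eta).
$$

The imaginary part of $\nu$ is an odd measure on $\mathbb R$, so we may replace $\nu$ by $\operatorname{Re}\nu$ here. On both axes $\eta^2$ is real and $\eta^2\operatorname{Re}\nu\ge0$. Since $\operatorname{Im}(\zeta^2)>0$, the right side has nonnegative imaginary part. Therefore $\operatorname{Re}(\zeta k(\zeta))\ge0$.

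**Sufficiency of (e).** We verify (d). Let $Y\in\mathcal A_+$. The atom at zero contributes $c(1+\varepsilon)Y(0)\ge0$. By symmetry, it remains to show that $\int_0^\infty(\operatorname{Re}Y+\varepsilon|Y|)\,w\,\mathrm d\xi\ge0$. We may assume $k\not\equiv0$, since otherwise $w=0$.

The functions $\big(\frac{-i\zeta}{(\delta-i\zeta)(1-i\delta\zeta)}\big)^4$ lie in $\mathcal A_+$, are bounded by $1$, and tend to $1$ on $(0,\infty)$ as $\delta\downarrow0$. Multiplying $Y$ by them, we may assume that

$$
|Y(\zeta)|\le C\omega(|\zeta|),\qquad\omega(r):=\min(r^4,r^{-4}).
$$

By (e), $\operatorname{Re}(kY)\le(\operatorname{Re}Y+\varepsilon|Y|)\,w$ on $(0,\infty)$. So it suffices to prove $\operatorname{Re}\int_0^\infty kY\,\mathrm d\xi\ge0$.

Let $h(\zeta):=\zeta k(\zeta)$. By (R4) in the variable $\zeta^2$,

$$
|h(re^{i\gamma})|\le C\,\frac{r^2+r^{-2}}{\sin2\gamma},\qquad0<\gamma<\frac\pi2. \tag{16}
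$$

Hence $kY$ is integrable on the ray $\arg\zeta=\gamma$. It is also integrable on $(0,\infty)$, where $|k|\le2w$. Since $\operatorname{Re}h\ge0$ and $h\not\equiv0$, the function $k$ is zero-free with bounded argument.

Map the upper half-plane onto the sector $0<\arg\zeta<\gamma$ by $\zeta=z^{\gamma/\pi}$. Applying (R5) to $kY\,\mathrm d\zeta/\mathrm dz$ gives

$$
\int_0^\infty kY\,\mathrm d\xi=\int_0^\infty h(re^{i\gamma})\,Y(re^{i\gamma})\,\frac{\mathrm dr}r .
$$

For $\gamma\ge\pi/4$, Cauchy's estimate gives $|Y(re^{i\gamma})-Y(ir)|\le C(\frac\pi2-\gamma)\,\omega(r)$. Since $\operatorname{Re}h\ge0$ and $Y(ir)\ge0$,

$$
\operatorname{Re}\int_0^\infty kY\,\mathrm d\xi\ge-C\int_0^\infty\Big(\frac\pi2-\gamma\Big)\,|h(re^{i\gamma})|\,\omega(r)\,\frac{\mathrm dr}r .
$$

By (16), the last integrand is at most $C(r^2+r^{-2})\,\omega(r)/r$, which is integrable. It tends to zero for a.e. $r$ as $\gamma\uparrow\pi/2$, because $h$ has finite nontangential limits a.e. Dominated convergence gives the claim.

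**Equivalence of (e) and (f).** The case $w=0$ corresponds to $k=0$. Otherwise, assume (e), and for $\operatorname{Im}z>0$ let $G(z):=\log k(\sqrt z)$. We choose the branch with

$$
\big|\operatorname{Im}G(z)+\tfrac12\arg z\big|\le\tfrac\pi2. \tag{17}
$$

The boundary values $\beta$ of $\operatorname{Im}G$ lie in $[-\pi,0]$ on the negative axis, and in $[-\frac\pi2,\frac\pi2]$ on the positive axis. By (R6), $\log|k(\xi)|$ is a constant plus the integral term in (6). In particular $|k|>0$ a.e., and so $w>0$ a.e.

Define $u$ by $w\cos\theta=|k|e^u$. Then

$$
|w-k|^2-\varepsilon^2w^2=2|k|^2e^{u}\Big(\cosh u-\frac{\cos\beta(\xi^2)}{\cos\theta}\Big). \tag{18}
$$

This gives the constraint on $u$, which in turn forces $|\beta|\le\theta$ on the positive axis. So (f) holds.

Conversely, assume (f). Define $G$ from $\beta$ by the formula in (R6), with constant $c_0+\log\cos\theta$, and put $k(\zeta):=e^{G(\zeta^2)}$. The bounded harmonic function $\operatorname{Im}G+\frac12\arg z$ has boundary values in $[-\frac\pi2,\frac\pi2]$. So (17) holds, and $\operatorname{Re}(\zeta k)\ge0$. By (6), $w\cos\theta=|k|e^u$, and (18) gives $|w-k|\le\varepsilon w$. ∎

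### A.5. Proof for Theorem 3.5

The implication (a) ⇒ (b) is immediate.

Assume (b). Two rays form a copy of $\mathbb Z$, so Herglotz's theorem provides $\sigma$. The energy computation in §A.3, with integer $t_j$, gives (12). Lemma A.2 then gives (c).

Assume (c), and let $\mu$ be supported on the nodes of a tree as in (a). All distances between nodes are integers, so the entries of $K$ and $\varphi$ are real polynomials in $z=e^{i\zeta}$. By (7), $K$ is invertible for $0<|z|\le1$. At $z=0$ it equals $I+\operatorname{diag}(D_v)$. Thus $Y=\varphi^\top K^{-1}\varphi$ is holomorphic in $z$ near the closed disc.

On $[-1,1]$, the matrix $K$ is real, symmetric and invertible, and it is positive definite at $0$. It is therefore positive definite throughout, and $Y\ge0$ on $[-1,1]$.

Applying (c) to the Taylor series of $Y$ gives $\int(\operatorname{Re}Y+\varepsilon|Y|)\,\mathrm d\sigma\ge0$. Regard $Z$ as a function of $z=e^{i\xi}$. Then (5) yields $Q_f(\mu)=\int Z\,\mathrm d\sigma\ge0$. ∎

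### A.6. Proof for Proposition 4.1

The second term in (1) has absolute value at most $\varepsilon\,\sigma(\mathbb R)=\varepsilon$.

For the lower bound, take $f(t)=\exp(-t^{\alpha_m})$, which is in $\Phi_m$ by Proposition 6.1. Every Laplace mixture $g$ satisfies $g(1)^2\le g(0)g(2)$, by the Cauchy–Schwarz inequality. If $\sup|f-g|\le\delta\le1$, it follows that

$$
6\delta\ge f(1)^2-f(0)f(2)=e^{-2}-e^{-2^{\alpha_m}}.
$$

Since $\alpha_m-1\ge2/(\pi m)$, the right side is at least an absolute constant times $1/m$. ∎

### A.7. Proof for Proposition 4.2

We have $Q_f(\mu_l)=\int|U_l|^2\,\mathrm d\sigma$. By (4),

$$
\sum_{l\in V_1}Q_f(\mu_l)=2Q_f(\mu)+\int|\varphi|^2\,\mathrm d\sigma .
$$

By (14), the last integral lies between $0$ and $Q_f(\mu)/\Delta$. This gives both inequalities.

Now let $f$ be nonconstant and $Q_f(\mu)=0$. Then $A$ and $\varphi$ vanish $\sigma$-a.e. By Theorem 3.4 they vanish Lebesgue-a.e., so $Z\equiv0$. The image of $\mu\otimes\mu$ under $d$ is then a measure on $[0,\infty)$ with zero cosine transform, so it is zero. In particular, $\mu(\mathbb T)=0$ and $\iint d(x,y)\,\mu(\mathrm dx)\mu(\mathrm dy)=0$.

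Since $d(x,y)=\int(\mathbf 1_{\Lambda(u)}(x)-\mathbf 1_{\Lambda(u)}(y))^2\lambda(\mathrm du)$, the last double integral equals $-2\int\mu(\Lambda(u))^2\lambda(\mathrm du)$. So $\mu(\Lambda(u))=0$ a.e. By (2), $\mu$ annihilates every Lipschitz function, and hence $\mu=0$. Universality follows from (R7). ∎

### A.8. Proof for Proposition 6.1

**Sufficiency.** Let $w=(1+\xi^2)^{-(1+\alpha)/2}$ with $\alpha\le\alpha_m$. We verify (e). For both choices of $k$ below, $\arg(\zeta k)$ is bounded and harmonic on $\Omega$. By (R6), it is enough to check $|\arg(\zeta k)|\le\pi/2$ a.e. on the boundary.

If $\alpha\le1$, take $k=(1+\zeta^2)^{-(1+\alpha)/2}$, which equals $w$ on $(0,\infty)$. The boundary values of $\arg(\zeta k)$ on $(0,\infty)$, $i(0,1)$ and $i(1,\infty)$ are $0$, $\pi/2$ and $-\pi\alpha/2$.

If $1<\alpha\le\alpha_m$, take

$$
k(\zeta)=\cos\theta\,(1+i\zeta)^{-1}(1-i\zeta)^{-\alpha}.
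$$

On the imaginary axis, $\arg(\zeta k)=\pm\pi/2$. On $(0,\infty)$, we have $k=we^{iv}\cos\theta$ with $v=(\alpha-1)\arctan\xi\in[0,\theta]$. Hence

$$
|1-k/w|^2=1-2\cos\theta\cos v+\cos^2\theta\le\sin^2\theta=\varepsilon^2 .
$$

This proves item 1.

Since $\alpha<2$, a change of variables shows that the Matérn profile $f$ satisfies $h^{-\alpha}(f(0)-f(ht))\to c\,t^\alpha$ as $h\downarrow0$, with $c>0$. Each kernel $f(0)-f(hd)$ is negative definite, so item 2 follows. By (R7), $\exp(-st^\alpha)\in\Phi_m$ for all $s>0$. This gives item 3, and averaging $s$ over a Gamma distribution gives item 4.

**Necessity.** Let $\alpha>\alpha_m$. Item 2 implies item 3, so consider a profile $f$ from item 1, 3 or 4, and suppose that $f\in\Phi_m$. There are exponents $\alpha_m<q<q'<2$ with $f(0)-f(t)=O(t^{q'})$ as $t\to0$. Therefore, for a constant $c_q>0$,

$$
0<\int|\xi|^q\,\mathrm d\sigma=c_q\int_0^\infty\frac{f(0)-f(t)}{t^{1+q}}\,\mathrm dt<\infty .
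$$

The function $Y_\delta=\big(-i\zeta/(1-i\delta\zeta)\big)^q$ lies in $\mathcal A_+$ and satisfies $|Y_\delta(\xi)|\le|\xi|^q$. Apply (d) and let $\delta\downarrow0$ to obtain

$$
\Big(\cos\frac{\pi q}2+\varepsilon\Big)\int|\xi|^q\,\mathrm d\sigma\ge0 .
$$

This contradicts $\cos(\pi q/2)<\cos(\pi\alpha_m/2)=-\varepsilon$. ∎

### A.9. Proof for Proposition 6.2

By scale invariance, consider $f(t)=(1-|t|/a)_+^a$ with $a\ge3$. As distributions on $\mathbb R$, we have $f-f''=2\delta_0+g_a/a$, where

$$
g_a(t)=(1-|t|/a)_+^{a-2}\,\big(1-2|t|+t^2/a\big).
$$

By dominated convergence, $g_a\to e^{-|t|}(1-2|t|)$ in $L^1$ as $a\to\infty$. Write $\chi=\chi(\xi)$, so that $(1-i\xi)^{-1}=(1+\chi)/2$. Then

$$
\int_0^\infty e^{i\xi t}e^{-t}(1-2t)\,\mathrm dt=\frac1{1-i\xi}-\frac2{(1-i\xi)^2}=-\frac{\chi+\chi^2}2 .
$$

Taking Fourier transforms, the spectral density $w$ of $f$ satisfies, uniformly in $\xi$,

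$$
\pi(1+\xi^2)\,w(\xi)=1-\frac{\chi+\chi^{-1}+\chi^2+\chi^{-2}}{4a}+o(1/a). \tag{19}
$$

**Upper bound on $m$.** Take $Y=\chi^2\in\mathcal A_+$. Under the measure $\mathrm d\xi/(\pi(1+\xi^2))$, the variable $\chi$ is uniform on the unit circle. By (19),

$$
\int(\operatorname{Re}Y+\varepsilon|Y|)\,w\,\mathrm d\xi=\varepsilon-\frac{1+o(1)}{4a}.
$$

So (d) forces $m-1\le(4+o(1))\,a$.

**Lower bound on $m$.** Take

$$
k(\zeta)=\frac{1+(2-\chi(\zeta)^2)/(4a)}{\pi\,(\zeta^2+1+1/a)} .
$$

The numerator has positive real part on $\mathbb H$ and is real on the imaginary axis. So $\arg(\zeta k)$ is bounded and harmonic on $\Omega$, lies in $(-\frac\pi2,\frac\pi2)$ on $(0,\infty)$, and equals $\pm\frac\pi2$ a.e. on the imaginary axis. By (R6), $\operatorname{Re}(\zeta k)\ge0$.

Since $(1+\xi^2)^{-1}=(2+\chi+\chi^{-1})/4$, we have uniformly in $\xi$

$$
\pi(1+\xi^2)\,k(\xi)=1-\frac{\chi+\chi^{-1}+\chi^2}{4a}+O(a^{-2}).
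$$

Comparing with (19) gives $|w-k|\le\frac{1+o(1)}{4a}\,w$. So (e) holds whenever $m-1\le(4-o(1))\,a$. ∎

## B. Reviews

### B.1. A Review on Complex Symmetric Matrices

**(R1) Takagi factorization** (Horn and Johnson, 2013, §4.4). Every complex symmetric matrix equals $W\Sigma W^\top$, where $W$ is unitary and $\Sigma$ is the diagonal matrix of its singular values.

### B.2. A Review on Hardy Spaces

The following facts concern the open upper half-plane (Garnett, 2007, Chapters I–III). They transfer to $\Omega$ through $z=\zeta^2$.

**(R2) Paley–Wiener.** Every $F\in H^2$ has the form $F(z)=\int_0^\infty e^{itz}g(t)\,\mathrm dt$ with $g\in L^2$.

**(R3) F. and M. Riesz; Fatou.** A finite complex measure on $\mathbb R$ whose Fourier transform vanishes on a half-line is absolutely continuous. The Poisson integral of a finite complex measure converges nontangentially a.e. to the density of its absolutely continuous part.

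**(R4) Nonnegative real part.** A holomorphic function $h$ with $\operatorname{Re}h\ge0$ has finite nontangential limits a.e., and satisfies $|h(z)|\le C(1+|z|^2)/\operatorname{Im}z$.

**(R5) Smirnov.** The product of a bounded holomorphic function and a zero-free holomorphic function with bounded argument lies in the Smirnov class. If its boundary values are integrable on $\mathbb R$, then it lies in $H^1$ and its integral over $\mathbb R$ is zero.

**(R6) Bounded imaginary part.** A bounded harmonic function is the Poisson integral of its boundary values. The holomorphic functions with bounded imaginary part are exactly

$$
G(z)=c+\frac1\pi\int_{\mathbb R}\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\beta(t)\,\mathrm dt,
$$

with $c\in\mathbb R$ and $\beta$ real and bounded. Almost everywhere on $\mathbb R$, we have $\operatorname{Im}G=\beta$, and $\operatorname{Re}G$ is given by the same formula as a principal value.

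### B.3. A Review on Kernels

**(R7)** A symmetric kernel $N$ is *negative definite* if $\sum_{i,j}c_ic_jN(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. This holds if and only if $e^{-sN}$ is positive definite for all $s>0$ (Berg et al., 1984, Theorem 3.2.2).

A continuous positive definite kernel on a compact metric space is *universal* if its reproducing kernel Hilbert space is dense in the continuous functions. This holds if and only if every nonzero finite signed measure has positive energy (Sriperumbudur et al., 2011).
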